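# Certified GFlowNets with One-Step Probes and No Target Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory balance losses certify the Total Variation (TV) error of a Generative Flow Network (GFlowNet), provided that some of the inspected trajectories start from exact target samples. Such samples are what the network is meant to supply. We ask how many reward evaluations can replace them. For log-concave rewards on $\mathbb R^d$ and accuracy $\varepsilon\ge e^{-d/8}$, the answer is $\tilde\Theta(d/\varepsilon)$. Our certificate moves each forward sample by one Markov step and inspects the loss again. It needs no smoothness, warm start or knowledge of the target's scale. Its soundness comes from an isoperimetric inequality that depends only on the second moments of the mass that the model covers. For arbitrary rewards, the same test shows that every log-concave mode is almost fully covered or almost fully missed. For log-concave mixtures, the number of target samples needed therefore becomes independent of $\varepsilon$.

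## 1 Introduction

GFlowNets learn sequential policies that sample objects in proportion to a reward (Bengio et al., 2021), on finite or continuous spaces (Lahlou et al., 2023). The trajectory balance (TB) objective guarantees correct sampling when its loss vanishes everywhere (Malkin et al., 2022). A user, however, sees the loss on only finitely many trajectories.

Lei et al. (2026, Theorem 3.6) turn such observations into a guarantee. Draw $n$ forward trajectories, and $m$ backward trajectories started from exact target samples. If the largest loss is $c^2$, then with confidence $1-2\alpha$ the TV error is at most
$$e^{2c}-1+\log(1/\alpha)\left(\tfrac1m+\tfrac1n\right).$$
When target samples are unavailable they use a buffer, and the guarantee then concerns only the buffered states. They identify backward sampling as an obstacle in continuous spaces. This suggests a question: *How many reward evaluations does a global certificate cost without target samples?*

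Some structure is necessary, because a distant mode is invisible to any finite set of queries (Xu, 2026). The question is nontrivial even for a single log-concave mode. A model that reproduces half of the mode can have zero loss on all of its own samples. One could generate target samples with a Markov chain, but the proximal sampler uses $\tilde O(d^2)$ evaluations per sample, even from a warm start in isotropic position (Kook and Vempala, 2025). Moreover, the model cannot be trusted to supply the warm start or the covariance, since it is the object under test.

In this work, we show that one step of the chain per sample suffices, and that the model's own covariance can be used even when the model has collapsed. Our contributions are:

1. We prove an isoperimetric inequality for log-concave measures that uses the second moments of the *subset* in place of those of the whole measure (Theorem 3.3).
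2. We derive an all-or-nothing guarantee for mode coverage that holds for every reward (Theorem 3.4).
3. We give a polynomial-time global certificate for log-concave rewards with $\tilde O(d/\varepsilon)$ evaluations (Theorem 3.6). We show that $\Omega(d/(\varepsilon\log(1/\varepsilon)))$ evaluations are necessary unless $\Omega(1/\varepsilon)$ target samples are available (Theorem 3.8).

## 2 Preliminaries

**Notation.** The terminal space $\mathcal X$ is $\mathbb R^d$; in Section 3.1 it may also be finite. The reward $R\ge0$ has integral $Z^*\in(0,\infty)$, and the target is $\pi=R/Z^*$. A function is log-concave if it equals $e^{-V}$ for a convex $V:\mathbb R^d\to(-\infty,\infty]$. The covariance of an integrable function means that of its normalization. We write $\|\cdot\|$ for the operator norm and $C,C_i$ for absolute constants. Tildes hide logarithmic factors.

**GFlowNets.** A model consists of a law $P_F$ on trajectories, a backward kernel $P_B(\cdot\mid x)$ on trajectories ending at $x$, and a number $Z>0$. The terminal state $x_\tau$ of $\tau\sim P_F$ has law $P_T$. We assume that $P_F$ and the target flow $R(\tau)=R(x_\tau)P_B(\tau\mid x_\tau)$ are given by densities with respect to a common measure. Set
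$$\hat\pi(\tau)=\frac{R(\tau)}{Z^*},\qquad \mathcal L_{TB}(\tau)=\left(\log\frac{ZP_F(\tau)}{R(\tau)}\right)^2,$$
with $\mathcal L_{TB}=\infty$ if either density vanishes. Any sampler with a tractable density is a one-step GFlowNet. **We divide $R$ by $Z$ throughout, so that $Z=1$.**

**Certification.** The model is fixed. A certifier may sample and evaluate both policies, and it uses exact real arithmetic. Its cost is the number of evaluations of $R$, called *queries*. A *target sample* is an independent draw from $\pi$.

## 3 On the Cost of Certifying GFlowNets

Section 3.1 bounds the flow that leaves the well-fitted part of the reward. Section 3.2 shows that a partly covered log-concave mode must carry such a flow. Section 3.3 combines the two statements, and Section 3.4 turns the result into an algorithm. Section 3.5 gives the lower bound. All proofs are in Appendix B.

### 3.1 One Markov Step Measures the Flow out of the Covered Mass

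Fix a $\pi$-invariant Markov kernel $Q$ and a window $W\subseteq\mathcal X$. The *score* of $\tau$ is $\sqrt{\mathcal L_{TB}(\tau)}$ if $x_\tau\in W$, and $\infty$ otherwise. A **probe** draws
$$\tau\sim P_F,\qquad x'\sim Q(x_\tau,\cdot),\qquad \tau'\sim P_B(\cdot\mid x'),$$
and reports the larger of the two scores. It stops early if the first score is infinite.

For a threshold $c$, let $\mathcal G$ be the set of trajectories with score at most $c$, and let $g(x)=P_B(\mathcal G\mid x)$. The covered mass, the uncovered mass and the flow between them are
$$A=\int gR,\qquad B=\int(1-g)R,\qquad \mathcal E(g)=\iint R(x)g(x)\,(1-g(x'))\,Q(x,dx')\,dx .$$

**Proposition 3.1** (What probes certify). *Run $n$ independent probes, and suppose that $\eta=\log(1/\alpha)/n\le1/2$. With confidence $1-\alpha$, every finite $c$ that is at least the largest report satisfies*
$$e^{-c}(1-\eta)\le A\le e^c,\qquad \mathrm{TV}(P_T,gR/A)\le1-e^{-2c}+\eta,\qquad \mathcal E(g)\le e^c\eta .$$

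**Corollary 3.2** (Certification via conductance). *Suppose that $\int_SQ(x,S^c)\,\pi(dx)\ge\Phi\,\pi(S)\pi(S^c)$ for all measurable $S$. On the same event,*
$$\mathrm{TV}(P_T,\pi)\le1-e^{-2c}+e^{2c}\left(5+\frac2\Phi\right)\frac{\log(1/\alpha)}n .$$

Certification thus costs $1/\Phi$, whereas mixing can cost $1/\Phi^2$. The corollary requires $\Phi$ to be known, however. The usual lower bounds on $\Phi$ depend on the covariance of $\pi$, which a collapsed model can underestimate by any factor.

### 3.2 The Covered Mass Sets Its Own Isoperimetric Scale

We use one step of the lifted proximal sampler of Kook and Vempala (2025). Let $D=d+1$, let $e_D$ be the last basis vector of $\mathbb R^D$, and define
$$K(f)=\{(x,t)\in\mathbb R^D:e^{-Dt}\le f(x)\}.$$
The kernel $Q_\sigma$ moves from $x$ as follows.

1. Set $t=(E-\log R(x))/D$, where $E$ is a standard exponential variable.
2. Draw $y\sim N\big((x,t)-\sigma^2De_D,\ \sigma^2I\big)$.
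3. Draw $(x',t')\sim N(y,\sigma^2I)$ repeatedly until it lies in $K(R)$, and return $x'$.

Each attempt in step 3 costs one query. The kernel is $\pi$-invariant for every reward (Appendix B.2). From now on $Q=Q_\sigma$ with $0<\sigma\le1$.

Let $\psi\ge1$ be the constant in the Kannan–Lovász–Simonovits (KLS) inequality, stated as (F1) in Appendix A. It is now known to be absolute.

**Theorem 3.3** (Isoperimetry at the scale of the covered mass). *Let $M$ be integrable and log-concave, and let $g:\mathbb R^d\to[0,1]$ be measurable. Suppose that $a=\int gM$ and $b=\int(1-g)M$ are positive and that*
$$\int xx^\top g(x)M(x)\,dx\preceq a\,v^2I .$$

*(a) There is a convex set $\mathcal C$ such that*
$$\int_{\mathcal C}gM\ge \frac a2,\qquad \int_{\mathcal C}(1-g)M\ge\frac{\min(a,b)}2,\qquad \mathrm{Cov}(M1_{\mathcal C})\preceq(24v)^2I .$$

*(b) If $M\le R$ and $v\ge1$, then*
$$\mathcal E(g)\ge\frac{\sigma}{308\,\psi v}\,\min(a,b).$$

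Nothing is assumed about the covariance of $M$, and $a/b$ may be arbitrarily small. For $g=1_S$, part (a) and the KLS inequality show that the $M$-weighted perimeter of $S$ is at least $\min(a,b)/(Cv)$. Simply restricting $M$ to a ball of radius $v\sqrt{2d}$ would lose a factor $\sqrt d$. We avoid this loss by choosing an ellipsoid through a fixed-point argument.

### 3.3 Every Log-Concave Mode Is Covered or Missed

The moment condition in Theorem 3.3 can be checked on forward samples. Fix an integer $N$, and let $W$ be the centered ball of radius $\varrho=\sqrt{N/\log(1/\alpha)}$. Draw $x_1,\dots,x_N\sim P_T$ independently, which costs no queries. Define the observable quantities
$$\hat\lambda=\Big\|\frac1N\sum_{i}x_ix_i^\top1_W(x_i)\Big\|,\qquad \Gamma=2100\,\psi\,\frac{\sqrt{1+\hat\lambda}}{\sigma}\cdot\frac{\log(1/\alpha)}n .$$

**Theorem 3.4** (All-or-nothing mode coverage). *Let $R$ be any reward, and run $n\ge2\log(1/\alpha)$ probes. With confidence $1-2\alpha$, the following holds for every $c\le1$ that is at least the largest report. Simultaneously for all log-concave $M\le R$, the masses $a=\int gM$ and $b=\int(1-g)M$ satisfy*
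$$\sqrt a\,\min(a,b)\le\Gamma .$$

**Corollary 3.5** (TV certificates). *On the event of Theorem 3.4:*

*(i) If $R$ is log-concave, then $\mathrm{TV}(P_T,\pi)\le2c+13\Gamma$. If also $13\Gamma<1$, then $|\log(Z/Z^*)|\le c+13\Gamma$.*

*(ii) If $R=\sum_{j=1}^kM_j$ with nonzero log-concave $M_j$, there is a nonempty $J\subseteq\{1,\dots,k\}$ such that*
$$\mathrm{TV}(P_T,\pi_J)\le2c+6k\Gamma^{2/3},\qquad\text{where }\pi_J\propto\textstyle\sum_{j\in J}M_j .$$

*(iii) In (ii), suppose that $\int M_j\ge wZ^*$ for all $j$. Let $c$ also bound the scores of $m\ge2\log(1/\alpha)/w$ independent trajectories from $\hat\pi$. Then, with overall confidence $1-3\alpha$,*
$$\mathrm{TV}(P_T,\pi)\le2c+18k\Gamma/\sqrt w .$$

The components may overlap, and the certifier need not know them. By (ii), a model that passes the probes is an accurate sampler for a union of whole modes. Target samples are needed only to rule out modes that were missed entirely.

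### 3.4 Application to GFlowNet Evaluation: The Probe Certificate

For $\varepsilon,\alpha\in(0,1/4]$, put $\Lambda=\log(d/(\varepsilon\alpha))$ and
$$s=C_1\sqrt\Lambda,\qquad \sigma=\frac1{96Ds},\qquad n=\Big\lceil \frac{C_2\log(1/\alpha)}{\sigma\varepsilon}\Big\rceil,\qquad N=\lceil C_3d\Lambda^3\rceil .$$

> **Algorithm 1** (Probe certificate).
> 1. Draw $N$ samples from $P_T$. Change coordinates affinely so that their empirical mean is $0$ and their empirical covariance is $I$. Reject if this is impossible.
> 2. Compute $\hat\lambda$ and $\Gamma$ from $N$ fresh samples.
> 3. Run $n$ probes, rejecting if they need more than $400n$ queries. Let $c$ be the largest report.
> 4. Accept if and only if $2c+13\Gamma\le\varepsilon$.

**Theorem 3.6** (Global certification without target samples). *For suitable $C_1,C_2,C_3$, Algorithm 1 runs in polynomial time and makes*
$$O\!\left(\frac d\varepsilon\,\sqrt{\log\frac d{\varepsilon\alpha}}\;\log\frac1\alpha\right)$$
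*queries. For every log-concave reward and every model:*

- ***Soundness.*** *If $\mathrm{TV}(P_T,\pi)>\varepsilon$ or $|\log(Z/Z^*)|>\varepsilon$, it accepts with probability at most $2\alpha$.*
- ***Completeness.*** *Let $\zeta=1/(1000(n+N))=\tilde\Theta(\varepsilon/d)$. If the event $\mathcal L_{TB}>(\varepsilon/4)^2$ has probability at most $\zeta$ under both $P_F$ and $\hat\pi$, it accepts with probability at least $0.9$.*

By comparison, estimating the volume of a convex body to a small constant relative error, with success probability $1-1/d$, requires $\Omega(d^2/\log d)$ membership queries (Rademacher and Vempala, 2008). A well-trained GFlowNet therefore lets one verify a partition function with almost quadratically fewer queries than are needed to compute it.

**Corollary 3.7** (Multimodal rewards). *In the setting of Corollary 3.5(iii), suppose that $\mathbb E_\pi xx^\top\preceq I$ and $\mathrm{Cov}(M_j)\succeq r^2I$ for all $j$, with $k,w,r$ known. There is a certifier that uses $\lceil2\log(1/\alpha)/w\rceil$ target samples and*
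$$\tilde O\!\left(\frac{k^2d}{r\sqrt w\,\varepsilon}+\frac1w\right)$$
*queries. It accepts with probability at most $3\alpha$ if $\mathrm{TV}(P_T,\pi)>\varepsilon$. It accepts with probability at least $0.9$ if $\mathcal L_{TB}\le(\varepsilon/4)^2$ almost surely under $P_F$ and $\hat\pi$.*

### 3.5 Hidden Reward Increments Give a Lower Bound

Lei et al. (2026, Proposition 3.3) study a fitted model whose reward is increased on a subset. We construct a log-concave reward that admits many such increments on disjoint subsets, each of which preserves log-concavity.

**Theorem 3.8** (Query lower bound). *Let $\varepsilon\le1/2000$ and $d\ge8\log(1/\varepsilon)$. There are a positive log-concave reward $R_0$ and a model with zero TB loss for $R_0$ with the following property. Suppose that a certifier*

- *uses at most $1/(200\varepsilon)$ target samples,*
- *accepts this model under $R_0$ with probability at least $2/3$, and*
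- *accepts it with probability at most $1/3$ under every log-concave reward for which its TV error exceeds $\varepsilon$.*

*Then the certifier needs*
$$\Omega\!\left(\frac d{\varepsilon\log(1/\varepsilon)}\right)$$
*queries. This holds even if it knows the model completely, has unlimited computation, and receives a subgradient of $-\log R$ with each query.*

At constant confidence, this determines the trade-off between the two resources up to logarithms. With a large multiple of $1/\varepsilon$ target samples, the argument of Lei et al. uses $O(1/\varepsilon)$ queries. With a small multiple, or with none, the cost is $\tilde\Theta(d/\varepsilon)$.

## 4 Related Work

**Theoretical Analysis of GFlowNets.** The closest work is Lei et al. (2026). Proposition 3.1 adapts their good-set and order-statistic argument, with probes in place of target samples. Silva et al. (2025) assess flow consistency on subgraphs. Hu et al. (2026) bound the symmetric KL divergence by the expected loss, with a coverage factor that depends on the target. Kim et al. (2024) move forward samples locally to improve training.

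**Assessing Samplers without Ground Truth.** Xu (2026) gives a heuristic check for missed modes and shows that unrestricted rewards admit no finite-query certificate. Kurennoy et al. (2026) prove a related barrier for certifiers that see only proposal samples. J. Hu (2026) uses log-density residuals to certify spectral gaps of transport MCMC on a core region. Stein discrepancies also avoid target samples, but use gradients and control weaker metrics (Gorham and Mackey, 2015). The idea that a small flow identifies a metastable part of the target is familiar from conductance arguments and from locally stationary distributions (Liu et al., 2024). We know of no earlier near-optimal query bounds for TV certification against general log-concave rewards.

**Log-Concave Geometry and Sampling.** The kernel $Q_\sigma$ and the method of Lemma B.1 come from the proximal sampler (Lee et al., 2021), In-and-Out (Kook et al., 2024) and its lifted form (Kook and Vempala, 2025). The smoothing step in Theorem 3.3(b) follows the approach of Ledoux (2004). The KLS inequality is an external input. The localization in Theorem 3.3(a), which removes the dependence on the target's covariance, appears to be new.

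## 5 Conclusion and Discussion

For log-concave rewards, $\tilde\Theta(d/\varepsilon)$ queries replace the target samples in a TB certificate. For mixtures, target samples are needed only to detect missing modes.

Several limitations remain. At constant confidence, our bounds differ by a factor $\log(1/\varepsilon)\sqrt{\log(d/\varepsilon)}$. The constants are not optimized, and we report no experiments. Completeness requires large losses to have probability $\tilde O(\varepsilon/d)$, whereas $O(\varepsilon)$ suffices with target samples. We do not know whether that weaker condition can be handled with a near-linear number of queries.

## Appendix A: Notation and Standard Facts

We write $\mathbb B$ for the Euclidean unit ball. Marginals and convolutions of log-concave densities are log-concave. We also use the following results.

**(F1) KLS inequality.** For every log-concave random vector $Y$ and every Lipschitz $f$,
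$$\mathbb E|f(Y)-\mathbb Ef(Y)|\le\psi\,\|\mathrm{Cov}\,Y\|^{1/2}\,\mathbb E|\nabla f(Y)| .$$
The Poincaré form with an absolute constant is proved by Song and Zhang (2026) and Bizeul et al. (2026). It implies this form by Ledoux (2004). Using only Klartag (2023) gives $\psi=O(\sqrt{\log D})$ in dimension $D$, which multiplies our upper bounds on queries by that factor.

**(F2)** A log-concave density on $\mathbb R$ with standard deviation $\varsigma$ is at most $1/\varsigma$. It gives mass at least $1/e$ to each side of its mean (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

**(F3) Brascamp–Lieb inequality.** The law $N(y,\sigma^2I)$ conditioned on a convex set of positive volume has covariance at most $\sigma^2I$.

**(F4) Borell's lemma.** If $X\in\mathbb R^d$ is isotropic and log-concave and $\zeta\le1/2$, then $\Pr(|X|>C\sqrt d\log(1/\zeta))\le\zeta$.

**(F5) Matrix Chernoff bounds** (Tropp, 2015, Theorem 5.1.1). Take $N$ i.i.d. vectors in $\mathbb R^p$ with squared norm at most $L$. Let $\Xi$ and $\hat\Xi$ be their true and empirical second-moment matrices. Then $\mathbb E\|\hat\Xi\|\le2\|\Xi\|+L\log(p)/N$. Moreover, $\Xi/2\preceq\hat\Xi\preceq2\Xi$ with probability at least $1-2p\exp(-N\lambda_{\min}(\Xi)/(8L))$.

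## Appendix B: Proofs of Propositions and Theorems

### B.1 Probes

**Proof of Proposition 3.1.** Let $T$ be the report of one probe, and let $c_*=\inf\{u:\Pr(T>u)\le\eta\}\in[0,\infty]$. Then $\Pr(T\ge c_*)\ge\eta\ge\Pr(T>c_*)$. All $n$ reports lie below $c_*$ with probability at most $(1-\eta)^n\le\alpha$. Outside this event, every admissible $c$ satisfies $\Pr(T>c)\le\eta$, and in particular $P_F(\mathcal G)\ge1-\eta$.

On $\mathcal G$ we have $e^{-c}P_F(\tau)\le R(\tau)\le e^cP_F(\tau)$, and the terminal marginal of $R(\tau)1_{\mathcal G}$ is $gR$. Integrating gives the bounds on $A$. It also gives, as measures,
$$e^{-c}gR\le P_T1_W. \tag{1}$$
Thus $P_T\ge e^{-2c}(1-\eta)\,gR/A$, which gives the TV bound. Finally,
$$\eta\ge\Pr(\tau\in\mathcal G,\ \tau'\notin\mathcal G)\ge e^{-c}\mathcal E(g).\qquad\square$$

Since $\pi\ge(A/Z^*)\,gR/A$ and $Z^*=A+B$, we also have
$$\mathrm{TV}(gR/A,\pi)\le B/Z^*\le\min(A,B)/A. \tag{2}$$

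**Proof of Corollary 3.2.** Draw $x\sim\pi$, $x'\sim Q(x,\cdot)$ and an independent $x''\sim\pi$. Write $g,g',g''$ for the values of $g$ at these points. By invariance,
$$\theta:=\mathcal E(g)/Z^*=\mathbb E\,g(1-g')=\mathbb E\,g'(1-g).$$
The quantity $g(1-g')+g'(1-g)$ is a convex combination of $g$ and $1-g$, so $\mathbb E\,g(1-g)\le2\theta$. Integrating the conductance bound over the level sets of $g$ gives
$$\Phi\,\mathbb E(g-g'')_+\le\mathbb E(g-g')_+\le\theta .$$
Since $g(1-g'')\le g(1-g)+(g-g'')_+$, we get $AB/(Z^*)^2\le(2+1/\Phi)\theta$. Hence
$$B/Z^*\le(2+1/\Phi)\,\mathcal E(g)/A\le2e^{2c}(2+1/\Phi)\eta .$$
Combine this with (2) and Proposition 3.1. $\square$

### B.2 The lifted kernel

Let $\omega(x,t)=De^{-Dt}$, and write $\omega(S)=\int_S\omega$. The $x$-marginal of $\omega1_{K(f)}$ is $f$, and $K(f)$ is convex when $f$ is log-concave. Let $\gamma$ be the density of $N(0,\sigma^2I)$, and let $\kappa=e^{-\sigma^2D^2/2}$. Expanding the square gives
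$$\omega(z)\,\gamma(y-z+\sigma^2De_D)=\kappa\,\omega(y)\,\gamma(y-z). \tag{3}$$
If $x\sim\pi$, then $z=(x,t)$ has density $\omega1_{K(R)}/Z^*$. By (3), its law given $y$ is $N(y,\sigma^2I)$ conditioned on $K(R)$. Step 3 resamples from this law, so $Q_\sigma$ is $\pi$-invariant.

We also need a standard bound on the last coordinate. Let $f$ be integrable and log-concave, let $(x,t)$ have density proportional to $\omega1_{K(f)}$, and put $t_{\min}=-\log(\sup f)/D$. The variable $U=D(t-t_{\min})$ has density proportional to $e^{-u}\,\mathrm{vol}\{f\ge e^{-u}\sup f\}$.

By the Brunn–Minkowski inequality, the $d$-th root of this volume is concave on $(0,\infty)$. So the volume divided by $u^d$ is nonincreasing, and $U$ is stochastically dominated by a Gamma variable of shape $D$. Therefore
$$\mathbb EU\le D,\qquad \mathrm{Var}(t)\le \mathbb EU^2/D^2\le 2. \tag{4}$$

### B.3 Proof of Theorem 3.3

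**Part (a).** Let $\mathcal D$ be the compact convex set of positive semidefinite matrices of trace one. For $H\in\mathcal D$, put
$$E_H=\{x:x^\top Hx\le2v^2\},\qquad S(H)=\frac{\int_{E_H}xx^\top M}{\int_{E_H}M}.$$
Since $\int x^\top Hx\,gM\le av^2$, Markov's inequality gives $\int_{E_H}gM\ge a/2$ for every $H$. The boundary of $E_H$ is null and $M$ has finite second moments, so $S$ is continuous by dominated convergence.

Let $\Pi$ be the Frobenius projection onto $\mathcal D$. Brouwer's theorem gives an $H$ with $H=\Pi(H+S(H))$. The optimality condition for the projection reads $\langle S(H),H'-H\rangle\le0$ for all $H'\in\mathcal D$. Taking $H'=uu^\top$ for a unit vector $u$,
$$u^\top S(H)u\le\mathrm{tr}(HS(H))\le2v^2,$$
where the last step uses $x^\top Hx\le2v^2$ on $E_H$. If $\int_{E_H}(1-g)M\ge\min(a,b)/2$, take $\mathcal C=E_H$.

Otherwise, the integral $\int_{\beta E_H}(1-g)M$ is continuous in $\beta\ge1$ and tends to $b$. Choose $\beta$ so that it equals $\min(a,b)/2$, and take $\mathcal C=\beta E_H$. Then $\int_{\mathcal C}M\le3a/2$.

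For a unit vector $u$, at most $a/4$ of the mass of $gM$ lies outside the slab $\{|\langle u,x\rangle|\le2v\}$. Under the normalization of $M1_{\mathcal C}$, this slab therefore has probability at least $(a/4)/(3a/2)=1/6$. By (F2), the standard deviation $\varsigma$ in direction $u$ satisfies $4v/\varsigma\ge1/6$, so $\varsigma\le24v$.

**Part (b).** Extend $g$ to $\mathbb R^D$ by ignoring $t$. For $L\subseteq\mathbb R^D$, define
$$f_1^L(y)=\kappa\,\omega(y)\int_Lg(z)\gamma(y-z)\,dz,$$
and define $f_0^L$ in the same way with $1-g$. By (3),
$$\mathcal E(g)=\int\frac{f_1^Lf_0^L}{f_1^L+f_0^L}\,dy\qquad\text{for }L=K(R).$$
The integrand is nondecreasing in both $f_1^L$ and $f_0^L$. We therefore get a lower bound by taking the convex set $L=K(M1_{\mathcal C})\subseteq K(R)$.

Let $a'=\int_{\mathcal C}gM$ and $b'=\int_{\mathcal C}(1-g)M$. Let $Y$ have density $(f_1^L+f_0^L)/(a'+b')$, and set
$$\bar g=\frac{f_1^L}{f_1^L+f_0^L},\qquad p=\mathbb E\,\bar g(Y)=\frac{a'}{a'+b'},\qquad \chi=\mathbb E\,[\bar g(Y)(1-\bar g(Y))] .$$
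Then $\mathcal E(g)\ge(a'+b')\chi$.

By (3), the law of $Y$ is a translated Gaussian convolution of the normalization of $\omega1_L$, so it is log-concave. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence part (a) and (4) give
$$\|\mathrm{Cov}\,Y\|\le576v^2+2+\sigma^2\le(25v)^2 .$$

The value $\bar g(y)$ is the mean of $g$ under $N(y,\sigma^2I)$ conditioned on $L$. Under this law $\nabla\bar g(y)=\mathrm{Cov}(g(z),z)/\sigma^2$. By (F3) and Cauchy–Schwarz, $|\nabla\bar g|\le1/(2\sigma)$.

Put $\phi=3\bar g^2-2\bar g^3$. Then
$$|\phi-\bar g|\le\bar g(1-\bar g),\qquad |\nabla\phi|\le3\bar g(1-\bar g)/\sigma .$$
With $Y'$ an independent copy of $Y$, (F1) yields
$$\mathrm{Var}\,\bar g(Y)\le\tfrac12\mathbb E|\bar g(Y)-\bar g(Y')|\le\chi+\mathbb E|\phi(Y)-\mathbb E\phi(Y)|\le\chi+\frac{75\psi v}\sigma\chi .$$
Thus $p(1-p)=\chi+\mathrm{Var}\,\bar g(Y)\le77\psi v\chi/\sigma$. The claim follows because
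$$(a'+b')\,p(1-p)=\frac{a'b'}{a'+b'}\ge\frac{\min(a,b)}4.\qquad\square$$

### B.4 Mode coverage

**Proof of Theorem 3.4.** Let $\lambda$ be the top eigenvalue of $\mathbb E_{P_T}[xx^\top1_W]$, with unit eigenvector $u$. We first show that $\lambda\le2(1+\hat\lambda)$ with confidence $1-\alpha$, and may assume $\lambda>0$.

The variables $\xi_i=\langle u,x_i\rangle^21_W(x_i)$ are nonnegative, with mean $\lambda$ and second moment at most $\varrho^2\lambda$. Chernoff's method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives
$$\Pr\Big(\tfrac1N\textstyle\sum_i\xi_i\le\lambda-\sqrt{2\lambda}\Big)\le e^{-N/\varrho^2}=\alpha .$$
Outside this event $\hat\lambda\ge\lambda-\sqrt{2\lambda}\ge\lambda/2-1$, as required.

Intersect with the event of Proposition 3.1. For $M\le R$, inequality (1) gives
$$\int xx^\top gM\preceq e\lambda I\preceq6(1+\hat\lambda)I .$$
We may assume $a,b>0$. Since $a\le A\le e$, Theorem 3.3(b) applies with $v^2=6(1+\hat\lambda)/a\ge1$. Using $\mathcal E(g)\le e\eta$, we conclude that
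$$\sqrt a\min(a,b)\le308\sqrt6\,e\,\psi\sqrt{1+\hat\lambda}\;\eta/\sigma\le\Gamma.\qquad\square$$

**Proof of Corollary 3.5.** We use $A\ge1/(2e)$, $\eta\le\Gamma/2100$ and $\mathrm{TV}(P_T,gR/A)\le2c+\eta$.

(i) Taking $M=R$ gives $\min(A,B)/A\le(2e)^{3/2}\Gamma\le12.7\Gamma$, and (2) gives the TV bound. If $13\Gamma<1$, the minimum must be $B$. Then $e^{-c}(1-\eta)\le Z^*\le e^c(1+13\Gamma)$, which gives the bound on $Z^*$.

(ii) We may assume $6k\Gamma^{2/3}<1$. Let $a_j,b_j$ be the two masses of $M_j$, so that $\min(a_j,b_j)\le\Gamma^{2/3}$. For $J=\{j:a_j\ge b_j\}$,
$$\Big\|gR-\sum_{j\in J}M_j\Big\|_1\le\sum_j\min(a_j,b_j)\le k\Gamma^{2/3}<A .$$
Hence $J$ is nonempty, and normalizing gives $\mathrm{TV}(gR/A,\pi_J)\le k\Gamma^{2/3}/A\le2ek\Gamma^{2/3}$.

(iii) Apply the order-statistic argument of Proposition 3.1 to the $m$ scores. With confidence $1-\alpha$, it gives $B/Z^*=\hat\pi(\mathcal G^c)\le w/2$. Then $a_j\ge wZ^*/2\ge b_j$ for every $j$, so $b_j\le\Gamma\sqrt{2/(wZ^*)}$. Summing and using $Z^*\ge1/(2e)$ gives $B/Z^*\le17.95\,k\Gamma/\sqrt w$. Now apply (2). $\square$

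### B.5 The algorithm

**Lemma B.1** (Cost of one step). *Let $R=\sum_{j=1}^kM_j$ with $M_j$ log-concave and $\mathrm{Cov}(M_j)\succeq r^2I$, where $r\le1$. Let $s\ge3$ and $\sigma\le r/(48Ds)$. Run $Q_\sigma$ from $x\sim\pi$, and let $T$ be the number of attempts. There is a set $F$ such that*
$$\Pr(y\notin F)\le8ke^{-s^2/2},\qquad \mathbb E[T\,1_F(y)]\le ek .$$

*Proof.* The convex sets $K_j=K(kM_j)$ cover $K(R)$, and $\sum_j\omega(K_j)=kZ^*$.

By (4) and Markov's inequality, the convex set $\{M_j\ge e^{-10D}\sup M_j\}$ carries at least $0.9$ of the mass of $M_j$. It contains the ball of radius $r/4$ around the mean $\bar x_j$. Otherwise, by (F2), a half-space disjoint from it would carry a fraction at least $1/e-1/4>0.1$.

Hence $K_j$ contains the ball of radius $r/4$ around $z_0=(\bar x_j,t_{\min}+11)$, where $t_{\min}$ is the infimum of $t$ on $K_j$. For $\delta>0$ and $\beta=4\delta/r$, convexity gives $K_j+\delta\mathbb B\subseteq z_0+(1+\beta)(K_j-z_0)$. A change of variables then gives
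$$\omega(K_j+\delta\mathbb B)\le(1+\beta)^De^{11D\beta}\,\omega(K_j)\le e^{48D\delta/r}\,\omega(K_j).$$
In particular, $\omega(K_j+is\sigma\mathbb B)\le e^i\omega(K_j)$ for $i\ge1$.

Let $\ell(y)$ be the success probability of one attempt. By (3), the density of $y$ is at most $\omega(y)\ell(y)/Z^*$, and $\mathbb E[T\mid y]=1/\ell(y)$. For $F=\bigcup_j(K_j+s\sigma\mathbb B)$, we get $\mathbb E[T1_F]\le\omega(F)/Z^*\le ek$.

Separating $y$ from each $K_j$ by a hyperplane gives $\ell(y)\le\sum_j\exp(-\mathrm{dist}(y,K_j)^2/(2\sigma^2))$. Summing over shells of width $s\sigma$,
$$\Pr(y\notin F)\le k\sum_{i\ge1}e^{\,i+1-i^2s^2/2}\le8ke^{-s^2/2}.\qquad\square$$

**Proof of Theorem 3.6.** The query bound is enforced by the algorithm.

*Soundness.* Condition on step 1. Transporting the measure $R(x)\,dx$ by an affine map preserves log-concavity, TV distances, $Z^*$ and all losses. The algorithm accepts only if its version without a query cap accepts. Corollary 3.5(i) applies to that version.

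*Completeness: reduction to bounded density ratios.* Let $c_0=\varepsilon/4$. Integrating $P_F(\tau)\ge e^{-c_0}R(\tau)$ over $\{\mathcal L_{TB}\le c_0^2\}$ gives $Z^*\le e^{c_0}/(1-\zeta)$. So $P_F\le\frac32\hat\pi$ on this set.

Let $x^\circ$ denote coordinates in which $\pi$ is isotropic, and let $\varrho_0=C\sqrt d\log(1/\zeta)\ge1$ be as in (F4). Put
$$\mathcal G_0=\{\tau:\mathcal L_{TB}(\tau)\le c_0^2,\ |x_\tau^\circ|\le\varrho_0\},\qquad P_0=P_F(\cdot\mid\mathcal G_0).$$
Then $\hat\pi(\mathcal G_0^c)\le2\zeta$, $P_F(\mathcal G_0^c)\le3\zeta$ and $P_0\le2\hat\pi$. Replacing all forward draws by draws from $P_0$ changes probabilities by at most $3\zeta(2N+n)\le0.01$.

*Completeness: the coordinates.* Under $P_0$, each marginal of $x^\circ$ in a unit direction has second moment at most $2$. By (F2) its density is at most $2$, so its variance is at least $1/48$. It follows that the second-moment matrix $\Xi$ of $(1,x^\circ)$ satisfies $I/240\preceq\Xi\preceq2I$.

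Suppose that $N\ge C\varrho_0^2\Lambda$ for a large $C$. By (F5), with probability $0.99$ the empirical matrices of both batches lie between $\Xi/2$ and $2\Xi$. Every affine function $f$ then satisfies
$$\tfrac1{480}\mathbb E_\pi f^2\le\hat{\mathbb E}_1f^2\le4\,\mathbb E_\pi f^2,\qquad \hat{\mathbb E}_2f^2\le4\,\hat{\mathbb E}_1f^2,$$
where $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$ are the two batch averages.

In the algorithm's coordinates, $\hat{\mathbb E}_1(\langle u,x\rangle-\theta)^2=1+\theta^2$ for all unit $u$ and real $\theta$. Consequently,
$$\mathrm{Cov}(\pi)\succeq I/4,\qquad \mathbb E_\pi xx^\top\preceq480I,\qquad\hat\lambda\le4 .$$
The second bound gives $|x|^2\le480(1+|x^\circ|^2)$. Since $\varrho^2\ge C\varrho_0^2$, every trajectory of $\mathcal G_0$ ends in $W$.

*Completeness: the constants.* Choose them in the following order.

1. Take $C_2$ so that $\hat\lambda\le4$ implies $13\Gamma\le\varepsilon/2$.
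2. Take $C_1$ so that $s\ge3$ and $16ne^{-s^2/2}\le0.01$. This is possible because $\log n\le C\Lambda+\log C_1$.
3. Take $C_3$ so that $N\ge C\varrho_0^2\Lambda$. This is possible because $\log(1/\zeta)\le C\Lambda+\log C_3$.

*Completeness: the probes.* The law of a probe started from $P_0$ is at most twice the law of one started from $\hat\pi$. In the latter case $\tau'\sim\hat\pi$, by invariance. So all the $\tau'$ lie in $\mathcal G_0$ except with probability $4\zeta n\le0.01$.

Apply Lemma B.1 with $k=1$ and $r=1/2$. All the points $y$ lie in $F$ except with probability $0.01$. The attempts made at points of $F$ have total expectation at most $2en$, so they exceed $399n$ with probability at most $0.02$. The starting points cost $n$ further queries.

Thus, with probability at least $0.9$, the cap is respected, $c\le\varepsilon/4$ and $13\Gamma\le\varepsilon/2$. The algorithm then accepts. $\square$

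**Proof of Corollary 3.7.** Omit step 1, include the $m$ target trajectories in $c$, and cap the probes at $400kn$ queries. Accept if $2c+18k\Gamma/\sqrt w\le\varepsilon$. Soundness is Corollary 3.5(iii).

For completeness, the loss bound gives $P_F\le2\hat\pi$. Take $N=\lceil400d(n+m)\log(1/\alpha)\rceil$. By Markov's inequality, all $2n+m$ inspected trajectories end in $W$ with probability $0.99$, and then $c\le\varepsilon/4$. By (F5), $\mathbb E\hat\lambda\le4+\log d$, so $\hat\lambda\le100(4+\log d)$ with probability $0.99$.

Take $\sigma=r/(48Ds)$ and $n=\tilde O(k/(\sigma\sqrt w\,\varepsilon))$ large enough that $18k\Gamma/\sqrt w\le\varepsilon/2$ on this event. Choose $s\ge3$ of logarithmic size so that $16kne^{-s^2/2}\le0.01$. Lemma B.1 then shows, as above, that the cap is respected with probability at least $0.97$. $\square$

### B.6 Proof of Theorem 3.8

**One block.** Let $h=\lceil8\log(1/\varepsilon)\rceil\le d$ and $p=16\varepsilon$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^h$, and choose $t>0$ with $\Pr(\theta_1>t)=p$. The standard cap bound $\Pr(\theta_1>u)\le e^{-hu^2/2}$ gives $t<1/2$.

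Let $\bar p\le p$ be the volume fraction of the cap $\{x_1>t\}$ in $\mathbb B$. The density of $\theta_1$ is $f(u)\propto(1-u^2)^{(h-3)/2}$. The first coordinate of a uniform point of $\mathbb B$ has density
$$\frac{(1-u^2)f(u)}{\mathbb E(1-\theta_1^2)}\ge(1-u)f(u),\qquad u\in[0,1].$$
Since $f$ decreases on $[t,1]$, we get $\bar p\ge p(1-t)/2\ge p/4$.

Draw $\nu=\lfloor1/(4p)\rfloor\ge1/(128\varepsilon)$ independent uniform unit vectors $u_i$, and consider the caps $\{x\in\mathbb B:\langle u_i,x\rangle>t\}$. A fixed point of $\mathbb B$ lies in a random cap with probability at most $p$. So the part of cap $i$ that meets other caps has expected volume fraction at most $\bar p\nu p\le\bar p/4$.

Call $i$ *useful* if this fraction is at most $\bar p/2$. By Markov's inequality, some choice of the vectors has at least $\nu/2$ useful indices. Fix such a choice.

Let $S$ be the ball with all caps removed, so that $\mathrm{vol}\,S\ge\frac34\mathrm{vol}\,\mathbb B$. Let $S_i$ be the ball with all caps except the $i$-th removed. For useful $i$,
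$$2\varepsilon\le\frac{\bar p}2\le\frac{\mathrm{vol}\,S_i}{\mathrm{vol}\,S}-1\le\frac43p\le22\varepsilon. \tag{5}$$

**The rewards.** Split $x\in\mathbb R^d$ into $\lfloor d/h\rfloor$ blocks $x^{(l)}\in\mathbb R^h$, $l\ge1$, and a possibly empty remainder $x^{(0)}$. Let $V_0(x)$ be the maximum of the terms
$$|x^{(l)}|\quad(l\ge0),\qquad \langle u_i,x^{(l)}\rangle/t\quad(l\ge1,\ i\le\nu).$$
For $j=(l,i)$ with $i$ useful, let $V_j$ be the same maximum with the $j$-th linear term omitted. The rewards $R_0=e^{-V_0}$ and $R_j=e^{-V_j}$ are positive and log-concave. Write $Z_0,Z_j$ for their integrals and $\pi_0,\pi_j$ for their normalizations. The model is the one-step GFlowNet with $P_F=\pi_0$ and $Z=Z_0$, before the rescaling of Section 2.

Each of these potentials is positively homogeneous, so $\int e^{-V}=d!\,\mathrm{vol}\{V\le1\}$. The sublevel sets are products over blocks. Hence (5) gives $Z_j/Z_0-1\in[2\varepsilon,22\varepsilon]$.

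We have $R_j\ge R_0$, with equality outside the set $\Omega_j$ on which term $j$ is the strict maximum. The sets $\Omega_j$ are disjoint, so at most three have $\pi_0(\Omega_j)>1/4$. Discard those. The remaining family $\mathcal J$ has size $\Omega(d/(h\varepsilon))$, and each $j\in\mathcal J$ satisfies
$$\varepsilon<\tfrac34\Big(1-\frac{Z_0}{Z_j}\Big)\le\pi_0(\Omega_j^c)-\pi_j(\Omega_j^c)\le\mathrm{TV}(\pi_0,\pi_j)\le1-\frac{Z_0}{Z_j}\le22\varepsilon .$$

**Indistinguishability.** Order the terms, and let the oracle return the value and a fixed subgradient of the first maximizing term. A query can have different answers under $R_0$ and $R_j$ only if $j$ is the first maximizer of $V_0$ at that point. Each query therefore exposes at most one $j$.

Run a certifier with at most $q$ queries under $R_0$. Some $j\in\mathcal J$ is exposed with probability at most $q/|\mathcal J|$. Couple this run with the run under $R_j$, using the same randomness and optimally coupled target samples. The target samples differ with probability at most $22\varepsilon/(200\varepsilon)=0.11$. If they agree and $j$ is not exposed, the two runs coincide.

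The acceptance probabilities must differ by at least $1/3$. Hence $1/3\le0.11+q/|\mathcal J|$, and
$$q\ge|\mathcal J|/5=\Omega\!\left(\frac d{\varepsilon\log(1/\varepsilon)}\right).\qquad\square$$
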